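# Pareto-Efficient Voting with Netted Endogenous Transfers: A Tight 3/2 Bound on Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

Kavner [2026] showed that outcome-contingent transfers support a welfare-maximizing strong Nash equilibrium under the consensus rule. With three or more alternatives, consensus is not Pareto efficient. We determine how much of its stability a Pareto-efficient rule can keep. As in that model, utilities are nonnegative and chains of promises are netted out.

For every number $n\ge3$ of agents and $m\ge3$ of alternatives, the best achievable guarantee is exactly a $3/2$-approximate strong equilibrium. The lower bound applies to every Pareto-efficient rule, with no anonymity or monotonicity assumption. The upper bound applies to every onto rule whose winner is always ranked weakly above a fixed default by all voters, including an anonymous, monotone, Pareto-efficient variant of Borda. Our construction maximizes welfare, but uses promises on losing alternatives that exceed the promiser's utility. If equilibrium contracts may not contain such promises, no anonymous Pareto-efficient rule guarantees a factor below $\frac12\min\{n,\lfloor\sqrt m\rfloor\}$.

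## 1 Introduction

Several delivery fleets share an aging charging depot and must vote on whether to move it. Two new sites are available. Every fleet prefers either site to the old depot, but the fleets disagree about which site is better. Under the consensus rule, a move requires everyone to name the same favorite, so these ballots keep the option that everyone ranks last. A designer would like a rule that never does this.

Consensus has a compensating virtue. Kavner [2026] lets agents promise each other payments that fall due if a given alternative wins. Coalitions may rewrite their own promises and votes, while everyone else votes truthfully. Under consensus, there is always a welfare-maximizing arrangement that no coalition can improve upon. For other anonymous, monotone, and resolute (AMR) rules, that paper gives a necessary condition for overturning certain arrangements. It leaves open how stable the best arrangement can be.

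We ask what happens when the rule must be Pareto efficient. Call a state an $\alpha$-SNE if no coalition can multiply its total payoff by more than $\alpha$. The *stability factor* of a rule is the best $\alpha$ it guarantees for all utilities. Consensus has factor $1$. For a Pareto-efficient rule, even a constant factor looks doubtful, since several agents may each be able to buy their favorite alternative almost for free. We show that the optimal factor is $3/2$.

### 1.1 Our Contributions

Throughout, there are $n\ge 3$ agents, utilities are nonnegative, and the contracts in a state are netted.

**A lower bound for all Pareto-efficient rules.** For $m\ge3$, every Pareto-efficient rule has stability factor at least $3/2$ (Theorem 1). The hard instances have $0/1$ utilities, and only two agents value anything. In particular, the existence theorem for consensus extends to no Pareto-efficient rule.

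**A matching construction.** A rule has a *protected default* if every voter always ranks the winner weakly above one fixed alternative. Every onto rule with a protected default admits a welfare-maximizing $3/2$-SNE in which each agent gets at least her default utility (Theorem 2). Conversely, every rule without a protected default has factor at least $3/2$ (Proposition 1).

**The need for insolvent promises.** The construction uses promises on losing alternatives that the promiser could not fund from her own utility. Suppose that states may not contain such promises, while deviations remain unrestricted. Then every anonymous Pareto-efficient rule has factor at least $\frac12\min\{n,\lfloor\sqrt m\rfloor\}$. Every Pareto-efficient rule with a protected default has factor at least $\min\{n,m-1\}$, which is tight up to an additive $1$ (Theorem 3).

### 1.2 Related Work

The model and the exact solution concept are due to Kavner [2026], building on the endogenous games of Jackson and Wilkie [2005]. Our proofs do not rely on results from either paper. The closest other work is by Lazrak and Zhang [2025], who study quota rules with two alternatives. They prove that strong equilibria exist when promises cannot be retracted unilaterally. They also give a three-voter majority example with no Nash equilibrium when retraction is allowed. Grandi et al. [2019] study pre-vote transfers in binary voting, and Liu et al. [2026] use internal transfers to support efficient play against unilateral deviations. We know of no earlier approximation bounds across voting rules in Kavner's model.

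Our measure is a version of approximate strong equilibrium (see, e.g., Anshelevich and Sekar [2014]) and is related to the cost of stability [Bachrach et al., 2018]. In the latter setting, the value of each coalition is fixed. Here it depends on the contracts among the agents outside the coalition, and our construction exploits this dependence.

Several ideas have classical origins. Promises that influence play without being paid appear in Monderer and Tennenholtz [2004] and Dal Bó [2007]. Aghion and Bolton [1987] use penalty clauses between two parties to deter a third. Proposition 1 uses an ultrafilter argument in the style of Kirman and Sondermann [1972]. Both of our $3/2$ lower bounds end with the counting argument that empties the core of the three-player majority game.

## 2 Preliminaries

**Model.** There is a set $\mathcal N$ of $n\ge3$ agents and a set $\mathcal A$ of $m\ge2$ alternatives. Agent $i$ has base utilities $u_i(a)\ge0$, and $SW(a)=\sum_i u_i(a)$. For a vector $x$ and a set $S$ of agents, we write $x(S)=\sum_{i\in S}x_i$.

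A rule $f$ maps each profile $P=(P_i)_{i\in\mathcal N}$ of strict rankings to one alternative. It is *Pareto efficient* if no alternative is ever ranked above $f(P)$ by all agents. Such a rule is onto.

**Definition 1 (Protected Default).** An alternative $a^*$ is a *protected default* of $f$ if, in every profile $P$, every agent ranks $f(P)$ weakly above $a^*$.

Consensus elects a unanimous top choice if there is one and $a^*$ otherwise, so its default is protected. Another example is *guarded Borda*. Call an alternative eligible if every agent ranks it above $a^*$. The rule elects the eligible alternative with the highest Borda score, breaking ties in a fixed order. It elects $a^*$ if nothing is eligible.

Guarded Borda is anonymous. It is monotone, because raising the winner cannot hurt its own eligibility or score, and cannot help that of a rival. It is Pareto efficient: an alternative unanimously ranked above the winner would be eligible and would have a higher score.

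**Contracts.** A contract $c$ specifies an amount $c_{i\to j}(a)\ge0$ that $i$ pays $j$ if $a$ wins. The resulting utilities are
$$U_i(a)=u_i(a)+\sum_j c_{j\to i}(a)-\sum_j c_{i\to j}(a).$$
A contract is *netted* if no agent both pays and receives at the same alternative. This formalizes Kavner's standing assumption that chains of transfers cancel, on which his Observable Participation lemma rests.

A *state* $(P,c)$ consists of a profile and a netted contract. Its *payoffs* are $x_i=U_i(f(P))$. Kavner's states also list the agents who brought them about. That list does not affect stability, so we omit it.

**Coalitional Deviation.** In a deviation, a nonempty coalition $S$ replaces its outgoing promises and its votes. The *outsiders* $T=\mathcal N\setminus S$ keep their promises. They vote truthfully according to the new utilities $U'$, with fixed tie-breaking.

The *floor* of outsider $j$ is her utility after $S$ withdraws all its promises:
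$$F^T_j(a)=u_j(a)+\sum_{i\in T}c_{i\to j}(a)-\sum_{k\in\mathcal N}c_{j\to k}(a).$$
The coalition can give the outsiders exactly those utility functions that satisfy $U'_j\ge F^T_j$. If $a$ then wins, the coalition's total is
$$SW(a)-\sum_{j\in T}U'_j(a)\ \le\ \sum_{i\in S}\Big(u_i(a)+\sum_{j\in T}c_{j\to i}(a)\Big).\tag{1}$$
Equality holds if the coalition promises nothing to outsiders at $a$.

**Definition 2 (Approximate Strong Nash Equilibrium).** For $\alpha\ge1$, a state with payoffs $x$ is an *$\alpha$-SNE* if no deviation gives a coalition $S$ a total above $\alpha\,x(S)$. The *stability factor* $\alpha(f)$ is the infimum of those $\alpha$ for which every utility profile admits an $\alpha$-SNE.

Members can redistribute their total at the winner without affecting any outsider. Hence a $1$-SNE is exactly a strong Nash equilibrium (SNE) in Kavner's sense. Requiring every member to change her behavior makes no difference, since each can add a tiny unconditional promise. In an $\alpha$-SNE we have $x\ge0$, because an agent who cancels her promises gets at least $0$.

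**Example 1.** Take guarded Borda with four agents. In the matrices below, the rows are $a^*,b_1,b_2$ and the columns are the agents:
$$u=\begin{pmatrix}0&0&0&0\\6&0&0&0\\0&6&0&0\end{pmatrix},\qquad U=\begin{pmatrix}0&0&-3&3\\2&0&2&2\\-18&12&6&6\end{pmatrix}.$$
Without contracts, agent 1 or agent 2 can elect her own alternative by making tiny promises.

The utilities $U$ come from the following contract. At $a^*$, agent 3 pays $3$ to agent 4. At $b_1$, agent 1 pays $2$ each to agents 3 and 4. At $b_2$, agent 1 pays $6$ to every other agent.

Let $b_1$ win. If agent 1 withdraws her payments, she must still offer agent 4 at least $3$, so she keeps at most $3$. Agent 4 can get $3$ by forcing the default. Agent 2 can no longer profit alone, since agent 1's consent to $b_2$ costs $18$. This is a scaled instance of Algorithm 1 below, so the state is a $3/2$-SNE.

## 3 Main Results

Pareto efficiency alone gives no constant bound. Consider the lexicographic rule in the appendix of Kavner [2026]. It fixes an order $o_1,\dots,o_m$ and elects the earliest alternative that is somebody's top choice. For $i\le\min\{n,m-1\}$, let agent $i$ value $o_i$ at $1$, and let all other utilities be zero. From any state, agent $i$ can cancel her promises, offer everyone a huge payment at $o_m$, and vote for $o_i$. She then gets at least $1$. The factor of this rule is therefore at least $\min\{n,m-1\}$.

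We first show that no Pareto-efficient rule beats $3/2$ when $m\ge3$. We then show that a protected default suffices to reach $3/2$. Complete proofs of all sketched results are in Appendix A.

### 3.1 A Lower Bound for Pareto-Efficient Rules

A coalition pays only at the winner. It can therefore dictate an outsider's ballot almost for free, provided her floors are nonpositive from the winner downward.

**Lemma 1 (Cheap Outsiders).** *Consider an $\alpha$-SNE with payoffs $x$, a coalition $S$, and a profile $Q$ with $f(Q)=a$. Suppose that $F^T_j(s)\le0$ whenever $j\in T$ and $Q_j$ ranks $s$ weakly below $a$. Then $\alpha\,x(S)\ge SW(a)$.*

*Proof.* Fix $\varepsilon>0$. For each outsider $j$, choose $U'_j$ strictly decreasing along $Q_j$. Use values in $(0,\varepsilon]$ from $a$ downward. Above $a$, use values exceeding both $\varepsilon$ and all her floors. Then $U'_j\ge F^T_j$, and her truthful vote is $Q_j$. If the members also vote as in $Q$, they get at least $SW(a)-n\varepsilon$. Let $\varepsilon\to0$. ∎

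**Lemma 2.** *Let $f$ be Pareto efficient with protected default $a^*$, and let $a\ne a^*$. In an $\alpha$-SNE, suppose that every outsider $j$ of $S$ has $F^T_j(a)\le0$ and $F^T_j(a^*)\le0$. Then $\alpha\,x(S)\ge SW(a)$.*

*Proof.* Let the members rank $a$ first and $a^*$ second. Let the outsiders rank $a$ second to last and $a^*$ last. Since the default is protected, the winner is $a$ or $a^*$. Pareto efficiency excludes $a^*$, so Lemma 1 applies. ∎

The difficulty is that a state can raise floors through contracts among the outsiders. We need coalitions that succeed whatever those contracts are.

**Proposition 1.** *If $f$ has no protected default, then some instance with $0/1$ utilities has no $\alpha$-SNE for any $\alpha<3/2$.*

*Proof Sketch.* An ultrafilter argument yields two agents $i,j$ and a split of $\mathcal A$ into two parts, one for each agent. Neither agent can guarantee a winner in her part by ranking it on top. Let each value her own part at $1$. Then each of $\{i,j\}$, $\mathcal N\setminus\{i\}$, and $\mathcal N\setminus\{j\}$ can claim essentially all the welfare. ∎

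**Proposition 2.** *If $m\ge3$ and $f$ is Pareto efficient with a protected default, then some instance with $0/1$ utilities has no $\alpha$-SNE for any $\alpha<3/2$.*

*Proof Sketch.* Two agents each value one non-default alternative. Split the agents into the one who values the winner, the others who receive money at the default, and the rest. By Lemma 2, each of these three classes can be excluded almost for free. ∎

The two propositions cover all cases.

**Theorem 1 (Lower Bound).** *For all $n\ge3$ and $m\ge3$, every Pareto-efficient rule $f$ has $\alpha(f)\ge3/2$.*

### 3.2 A Matching Construction

Let $a^*$ be a protected default and let $b$ maximize welfare. The main case is $SW(b)>SW(a^*)$. Scale utilities so that $SW(b)=1$, and write $v_i=u_i(b)$ and $w_i=u_i(a^*)$.

The lower bound suggests dividing the agents into three classes. We then use contracts at losing alternatives to make it expensive to exclude two classes at once. The next lemma chooses the classes and the payoffs.

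**Lemma 3 (Three Classes).** *Let $v,w\in\mathbb R^n_{\ge0}$ satisfy $w(\mathcal N)<v(\mathcal N)=1$. There exist a partition $(O,R,D)$ of $\mathcal N$, with $D$ possibly empty, a vector $x\ge w$ with $x(\mathcal N)=1$, and netted payments turning $v$ into $x$, such that the following hold.*

*(a) The vectors $y=\frac32x$ and $z=y-w$ satisfy $z(O)\le\frac12$, $z(R)\le\frac12$, and $y(D)\le\frac12$.*

*(b) Call $j$ **anchored** if $j\notin D$ and $x_j=w_j$. Every agent $i$ with $O\ne\{i\}$ pays at most $x_i/2$ in total to agents who are not anchored.*

*Proof Sketch.* Condition (a) caps each class's share of the surplus over the default. Condition (b) holds automatically for any agent who keeps two thirds of $v_i$. When the gains from $b$ are concentrated, we put one large gainer alone in $O$. Otherwise we split the gainers into three groups and give each group a third of the surplus. ∎

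**Algorithm 1: $3/2$-SNE Construction**

*Input:* utilities with $SW(a^*)<SW(b)=\max_a SW(a)=1$, and an onto rule with protected default $a^*$.

1. Compute $O,R,D,x,y,z$ as in Lemma 3.
2. At $b$, use the payments from Lemma 3.
3. At $a^*$, each $i\in D$ pays $2y_iz_j$ to each $j\in R$.
4. At every other alternative, each $i\in O$ pays $1$ to each $j\notin O$.
5. Choose a profile electing $b$. Under a Pareto-efficient rule, all agents can simply rank $b$ first.

The contract is netted and is described by three payment matrices, however large $m$ is. Once $b$ is known, computing them takes $O(n^2)$ arithmetic operations.

**Theorem 2 (Upper Bound).** *Let $n\ge3$, and let $f$ be an onto rule with protected default $a^*$. Every utility profile admits a $3/2$-SNE whose winner maximizes welfare and whose payoffs satisfy $x_i\ge u_i(a^*)$ for all $i$.*

*Proof Sketch.* Step 3 promises too little for a return to $a^*$ to exceed the factor. For other winners, we distinguish cases by the set of outsiders. If they all lie in $O$, their default utilities protect them sufficiently. If none lies in $O$, step 3 supplies the missing protection. Otherwise, step 4 makes every winner except $b$ unprofitable, and Lemma 3(b) limits what the coalition can recover at $b$. ∎

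**Corollary 1.** *For all $n\ge3$ and $m\ge3$, the minimum stability factor among Pareto-efficient rules is exactly $3/2$. Every Pareto-efficient rule with a protected default attains it, including the AMR rule guarded Borda.*

### 3.3 Stability with Solvent Contracts

Call a state *solvent* if $\sum_j c_{i\to j}(a)\le u_i(a)$ for all $i$ and $a$. Kavner's construction for consensus is solvent, whereas ours generally is not. Let $\alpha_{\rm sol}(f)$ be the stability factor when the equilibrium state must be solvent. Deviations remain unrestricted.

**Theorem 3 (Solvent States).**

*(a) If $f$ is anonymous and Pareto efficient, then $\alpha_{\rm sol}(f)\ge\frac12\min\{n,\lfloor\sqrt m\rfloor\}$.*

*(b) If $f$ is Pareto efficient with a protected default, then $\alpha_{\rm sol}(f)\ge\min\{n,m-1\}$.*

*(c) If $f$ is onto, then $\alpha_{\rm sol}(f)\le\min\{n,m\}$.*

*Proof Sketch.* For (a), a cyclic profile yields $k$ alternatives, each of which can win while all but $\lceil n/k\rceil$ voters rank it last among the $k$. We let a different agent value each one. Solvency keeps the floors at zero wherever Lemma 1 needs them to be. Part (b) uses Lemma 2 in the same way. For (c), we pay each agent in proportion to her largest base utility. ∎

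Thus, for guarded Borda with $m\ge3$, insolvent promises that are never paid reduce the factor from at least $\min\{n,m-1\}$ to $3/2$.

## 4 Discussion

With at least three agents and three alternatives, requiring a Pareto-efficient rule raises the optimal stability factor from $1$ to exactly $3/2$. Three questions remain.

First, our states use strategic votes, as Kavner's definition of SNE permits. They generally lack his full-coverage property, under which the winner is everyone's favorite after transfers. They are individually rational relative to the default, but need not be so relative to a truthful winner other than the default. Theorem 1 still applies under these stronger requirements, but we have not determined the optimal factors.

Second, one could allow chains of promises that are not netted. Proposition 1 and Theorem 2 remain valid in that larger state space. The proof of Proposition 2 uses netting, so the optimal constant there may be smaller.

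Third, when $n$ is large, the best solvent factor of an anonymous Pareto-efficient rule lies between $\frac12\lfloor\sqrt m\rfloor$ and $m$. We leave its order of growth open.

## Appendix A: Complete Proofs

### A.1 Full Proof of Lemma 3

Put
$$\sigma=1-w(\mathcal N)>0,\qquad g_i=(v_i-w_i)^+,\qquad h_i=\big(\tfrac23v_i-w_i\big)^+,$$
where $t^+=\max\{t,0\}$. Then $h_i\le\frac23g_i$ and $g(\mathcal N)\ge\sigma$. Call $i$ a *gainer* if $g_i>0$.

We seek $x=w+\xi$ with $\xi\ge0$ and $\xi(\mathcal N)=\sigma$. Under netted payments, agent $i$ pays $(v_i-x_i)^+$ and receives $(x_i-v_i)^+$. Unless stated otherwise, payers are matched to recipients arbitrarily.

Condition (a) is equivalent to
$$\xi(O)\le\frac{1-w(O)}3,\qquad \xi(R)\le\frac{1-w(R)}3,\qquad \xi(D)\le\frac13-w(D).\tag{2}$$
We call the right-hand sides the *capacities*. Those of $O$ and $R$ are at least $\sigma/3$. We use two observations.

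*Filling.* If all three classes are nonempty, their capacities sum to at least $1-w(\mathcal N)=\sigma$. If only $D$ is empty and $\sigma\le\frac12$, the capacities of $O$ and $R$ sum to $(1+\sigma)/3\ge\sigma$. In either situation, any nonnegative vector that satisfies (2) and has total at most $\sigma$ can be increased to total $\sigma$ while preserving (2).

*Small payers.* If $\xi_i\ge h_i$, then $x_i\ge\frac23v_i$. Agent $i$ then pays at most $x_i/2$ altogether, so she satisfies (b).

**Case 1: some agent $o$ has $h(\mathcal N\setminus\{o\})\le\sigma/3$.** Let $O=\{o\}$. Start with $\xi_o=0$ and $\xi_i=h_i$ for $i\ne o$.

If some $p\ne o$ has $w_p+h_p\le\frac13$, let $D=\{p\}$. Otherwise, summing over two agents other than $o$ gives $\frac23<(1-\sigma)+\sigma/3$. Then $\sigma<\frac12$, and we let $D=\emptyset$.

Let $R$ be the remaining agents. It is nonempty since $n\ge3$. The starting vector satisfies (2), so we can fill it to total $\sigma$. Every $i\neq o$ has $\xi_i\ge h_i$, which gives (b).

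If Case 1 fails, at least two agents have $h_i>0$, and each of them is a gainer. The next two cases are therefore exhaustive.

**Case 2: Case 1 fails and there are exactly two gainers.** Name them $o$ and $p$, with $v_p\le v_o$. Then $v_p\le\frac12$ and $h_p>0$, so $w_p+h_p=\frac23v_p\le\frac13$.

Let $O=\{o\}$, let $D=\{p\}$, and let $R$ be the rest. Start with $\xi_p=\min\{h_p,\sigma\}$ and zero elsewhere. This satisfies (2), and we fill it to total $\sigma$.

Non-gainers pay nothing, so only $p$ needs checking in (b). If $h_p\le\sigma$, then $\xi_p\ge h_p$, which suffices. Otherwise $\xi_p=\sigma$, so $\xi$ vanishes elsewhere and every other agent is anchored.

**Case 3: Case 1 fails and there are at least three gainers.** For every agent $o$,
$$g(\mathcal N\setminus\{o\})\ge\tfrac32h(\mathcal N\setminus\{o\})>\sigma/2.$$
We claim that $\sum_i\min\{g_i,\sigma/2\}\ge\sigma$. If no $g_i$ exceeds $\sigma/2$, this follows from $g(\mathcal N)\ge\sigma$. If exactly one does, it follows from the displayed inequality. If two or more do, it is immediate.

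Scale the vector $(\min\{g_i,\sigma/2\})_i$ down to a vector $e$ of total $\sigma$. Then $e_i\le\min\{g_i,\sigma/2\}$, and $e_i>0$ exactly for the gainers.

Put each gainer in a separate group. While at least four groups remain, merge the two of smallest $e$-weight. Their combined weight is at most $\sigma/2$. We end with three groups $K$, each satisfying $0<e(K)\le\sigma/2$. For $i\in K$, set
$$\xi_i=\frac{\sigma e_i}{3e(K)}\ \ge\ \frac23e_i,$$
and set $\xi_i=0$ for non-gainers.

Let $D$ be a group of smallest $w$-weight, and let $O$ be a second group. Let $R$ be the third group together with all non-gainers. Each class has $\xi$-weight $\sigma/3$, and $w(D)\le(1-\sigma)/3$. Hence (2) holds.

All non-gainers are anchored. The total that gainers must receive is
$$\sum_j(\xi_j-g_j)^+\ \le\ \sum_j(\xi_j-e_j)^+\ =\ \sum_i(e_i-\xi_i)^+,$$
where the equality uses $\xi(\mathcal N)=e(\mathcal N)$. An agent with $e_i>\xi_i$ must pay $g_i-\xi_i\ge e_i-\xi_i$ in total. We can therefore fund all payments to gainers by charging each $i$ at most $(e_i-\xi_i)^+$, and send all remaining payments to non-gainers. Since $(e_i-\xi_i)^+\le\xi_i/2\le x_i/2$, condition (b) holds. ∎

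### A.2 Full Proof of Propositions

**Proof of Proposition 1.** Write $\bar B=\mathcal A\setminus B$. Say that agent $i$ *secures* $B$ if $f(Q)\in B$ for every profile $Q$ in which $i$ ranks all of $B$ above all of $\bar B$. Everyone secures $\mathcal A$, and nobody secures $\emptyset$. Sets secured by distinct agents have a common element, since those agents can rank their sets on top simultaneously.

*Step 1: there are distinct agents $i,j$ and a set $B$ such that $i$ does not secure $B$ and $j$ does not secure $\bar B$.*

Suppose not. Then, for all distinct $i,j$ and all $B$, agent $i$ secures $B$ if and only if $j$ does not secure $\bar B$. Comparing any two agents with a third shows that all agents secure the same sets. Call these sets *secure*. Exactly one of $B$ and $\bar B$ is secure.

If $B$ and $B'$ are secure, then $\overline{B\cap B'}$ is not, since otherwise three distinct agents would secure sets with empty intersection. So $B\cap B'$ is secure. The intersection of all secure sets is therefore secure, and it contains some alternative $a^*$.

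If $a^*\in B$, then $\bar B$ is not secure, so $B$ is secure. Apply this to the set of alternatives that a given agent ranks weakly above $a^*$ in a given profile. The winner must lie in that set. Thus $a^*$ is a protected default, a contradiction.

*Step 2: the instance.* Let $u_i$ be the indicator of $B$, let $u_j$ be the indicator of $\bar B$, and let all other utilities be zero. Every alternative has welfare $1$, so any $\alpha$-SNE has $x(\mathcal N)=1$.

By cancelling their promises, $i$ and $j$ together get at least $1$, whichever alternative wins. Hence $\alpha\,x(\{i,j\})\ge1$.

Since $i$ does not secure $B$, some profile elects an alternative in $\bar B$ while $i$ ranks $B$ on top. Every $s$ that she ranks weakly below this winner lies in $\bar B$, so $F_i^{\{i\}}(s)\le u_i(s)=0$. Lemma 1 gives $\alpha\,x(\mathcal N\setminus\{i\})\ge1$. In the same way, $\alpha\,x(\mathcal N\setminus\{j\})\ge1$.

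Each agent belongs to exactly two of these three coalitions. Adding the inequalities gives $2\alpha\ge3$. ∎

**Proof of Proposition 2.** Choose distinct alternatives $b_1,b_2\ne a^*$. Set $u_1(b_1)=u_2(b_2)=1$, and let all other utilities be zero. Consider an $\alpha$-SNE.

The grand coalition can obtain $1$, so $x(\mathcal N)>0$ and the winner is $b_1$ or $b_2$. The two cases have the same proof, so assume it is $b_1$. Then $x(\mathcal N)=1$.

No agent other than agent 1 pays at $b_1$. By netting, such an agent would receive nothing there, and her payoff would be negative.

Let $T_1=\{1\}$. Let $T_2$ consist of the other agents who receive a positive amount at $a^*$, and let $T_3$ be the rest. The sets $T_2$ and $T_3$ may be empty.

With outsiders $T_1$, agent 1's floors at $b_2$ and $a^*$ are at most her base utilities there, which are zero. Lemma 2 gives $\alpha\,x(\mathcal N\setminus T_1)\ge1$.

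Now let $T$ be $T_2$ or $T_3$. There are no promises within $T$ at $a^*$: by netting nobody in $T_2$ pays there, and by definition nobody in $T_3$ receives there. There are also no promises within $T$ at $b_1$. Agents in $T$ have zero base utility, so their floors at both alternatives are nonpositive. Lemma 2 gives $\alpha\,x(\mathcal N\setminus T)\ge1$.

The sets $T_1,T_2,T_3$ partition $\mathcal N$. Adding the three inequalities gives $2\alpha\ge3$. ∎

### A.3 Full Proof of Theorems

**Proof of Theorem 2.** Consider any deviation by a coalition $S$, with outsiders $T$ and winner $a$. Each outsider votes truthfully and ranks $a$ weakly above $a^*$. Therefore
$$U'_j(a)\ \ge\ \max\{F^T_j(a),\,F^T_j(a^*)\}\qquad\text{for all } j\in T.\tag{3}$$

If $a^*$ maximizes welfare, use the null contract and elect $a^*$. By (3), every deviation leaves each outsider at least $u_j(a^*)$. The coalition gets at most $\sum_{i\in S}u_i(a^*)$, so this state is an exact SNE.

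Otherwise, scale the utilities and run Algorithm 1. The winner $b$ maximizes welfare, and the payoffs are $x\ge w$. We must show that the coalition gets at most $y(S)=\frac32x(S)$.

Suppose first that $a=a^*$. Only agents in $R$ receive money at $a^*$, and $j\in R$ receives $2y(D)z_j\le z_j$. By (1) and $z\ge0$, the coalition gets at most $w(S)+z(S)=y(S)$.

Now suppose that $a\ne a^*$. We first note that every outsider gets at least $0$.

- An outsider $j\notin D$ pays nothing at $a^*$. By (3), she gets at least $w_j$.
- An outsider $j\in D$ pays nothing at $a$ unless $a=b$. At $b$, her floor is at least $\min\{v_j,x_j\}\ge0$, because the payments are netted.

Let $\Pi=\sum_{j\in T}U'_j(a)$. The coalition gets at most $1-\Pi$. Since $y(\mathcal N)=\frac32$, it is enough to prove
$$\Pi\ \ge\ y(T)-\tfrac12.\tag{4}$$

*Case 1: $T\subseteq O$.* We have $\Pi\ge w(T)=y(T)-z(T)$, and $z(T)\le z(O)\le\frac12$. This gives (4).

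*Case 2: $T\cap O=\emptyset$.* Put $\delta=y(T\cap D)$ and $\rho=z(T\cap R)$. Both lie in $[0,\frac12]$. Each $j\in T\cap R$ has floor $w_j+2\delta z_j$ at $a^*$, so (3) gives $\Pi\ge w(T\cap R)+2\delta\rho$. Also $y(T)=w(T\cap R)+\rho+\delta$. Hence
$$\Pi-y(T)+\tfrac12\ \ge\ 2\delta\rho-\delta-\rho+\tfrac12\ =\ 2\big(\tfrac12-\delta\big)\big(\tfrac12-\rho\big)\ \ge\ 0.$$

*Case 3: $T$ meets both $O$ and its complement, and $a\ne b$.* An outsider not in $O$ pays nothing at $a$, and she is promised $1$ there by an outsider in $O$. Thus $\Pi\ge1$, which gives (4).

*Case 4: $T$ meets both $O$ and its complement, and $a=b$.* An anchored outsider gets at least $w_j=x_j$. Every other outsider gets at least her floor, which is $x_j-\sum_{i\in S}c_{i\to j}(b)$. Since $T$ meets $O$, no member $i\in S$ has $O=\{i\}$. Lemma 3(b) therefore applies to every member, and
$$\Pi\ \ge\ x(T)-\tfrac12x(S)\ =\ \tfrac32x(T)-\tfrac12.$$
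This is (4), and the cases are exhaustive. ∎

**Proof of Theorem 3.**

*(a)* Let $k=\min\{n,\lfloor\sqrt m\rfloor\}$ and $q=\lceil n/k\rceil$. The bound is trivial for $k=1$, so assume $k\ge2$. Call a set $B$ of $k$ alternatives *contestable* if every $a\in B$ wins in some profile where at least $n-q$ agents rank $a$ last within $B$.

We first show that a contestable set exists. Take disjoint $k$-element sets $B_1,\dots,B_k$, with indices modulo $k$. Suppose that none is contestable, and let $s_t\in B_t$ witness the failure for $B_t$.

Let $C_t$ be the list that starts with $s_{t-1}$ and continues with $B_t\setminus\{s_t\}$ in a fixed order. Partition the agents into groups $N_1,\dots,N_k$, each of size at most $q$. Agents in $N_r$ rank the lists in the order $C_{r+1},C_{r+2},\dots,C_{r+k}$, followed by all remaining alternatives.

Every alternative other than $s_1,\dots,s_k$ is unanimously ranked below the head of some list. By Pareto efficiency, the winner is some $s_t$, which heads $C_{t+1}$. Every agent outside $N_t$ ranks $C_t$ above $C_{t+1}$, and so ranks $s_t$ last within $B_t$. There are at least $n-q$ such agents, contradicting the choice of $s_t$.

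Now let $B=\{a_1,\dots,a_k\}$ be contestable. Set $u_i(a_i)=1$ for $i\le k$, and let all other utilities be zero. In a solvent $\alpha$-SNE we have $x\ge0$ and $x(\mathcal N)\le1$, so some $i\le k$ has $x_i\le1/k$. Let $S$ consist of $i$ and the $q-1$ lowest-paid other agents. Since $q-1\le(n-1)/k$,
$$x(S)\ \le\ \frac1k+\frac{q-1}{n-1}\ \le\ \frac2k.$$

By anonymity, some profile elects $a_i$ while all $n-q$ outsiders rank it last within $B$. Any alternative that an outsider ranks weakly below $a_i$ is either $a_i$ itself or lies outside $B$. At such an alternative, all outsiders have zero base utility, so by solvency they promise nothing. Their floors there are zero. Lemma 1 gives $\alpha\,x(S)\ge1$, and hence $\alpha\ge k/2$.

*(b)* Let $k=\min\{n,m-1\}$ and choose distinct alternatives $a_1,\dots,a_k\ne a^*$. Set $u_i(a_i)=1$ for $i\le k$, and let all other utilities be zero. In a solvent state, nobody promises anything at $a^*$, and only agent $i$ can promise anything at $a_i$. Lemma 2 with $S=\{i\}$ gives $\alpha x_i\ge1$ for each $i\le k$. Since $x\ge0$ and $x(\mathcal N)\le1$, we obtain $\alpha\ge k$.

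*(c)* Let $b$ maximize welfare. If $SW(b)=0$, the null contract gives an exact SNE. Otherwise, put $M_i=\max_a u_i(a)$ and $\lambda=M(\mathcal N)/SW(b)\ge1$. Each $M_i$ is at most $SW(b)$, and $M(\mathcal N)\le\sum_a SW(a)$. Hence $\lambda\le\min\{n,m\}$.

Elect $b$ and implement the payoffs $x=M/\lambda$ by netted payments at $b$ only. This state is solvent because $x\ge0$. At any alternative, agent $i$'s base utility plus her incoming promises is at most $\max\{M_i,x_i\}=M_i$. By (1), every coalition $S$ gets at most $M(S)=\lambda\,x(S)$. ∎
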